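# Covariate Selection for Synthetic Controls When the Valid Covariates Are Unknown Linear Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Yoon (2026) call a covariate valid if it shares the synthetic control weights of the outcome, and they select valid covariates from a given list. We ask how far their oracle rate extends when the list is an unknown invertible linear recoding of $q$ series, at most $s$ of which are invalid. We work in a Gaussian regression model with $T$ independent pre-treatment periods, a fixed number of donors and a fixed noise level. The minimax squared error for the weights has exact order

$$\frac1T\min\left\{1,\ \frac{(s+2)^2}{\min(q,T)\log^2(s+2)}\right\}.$$

Thus the oracle rate $1/(qT)$ requires bounded $s$ and $q=O(T)$. For $q\le T$, about $\sqrt q\log q$ invalid series remove the entire gain in rate from the valid ones. We also find the exact order when the recoding is orthogonal. In that case, for $q\le T$ and $s\le q/2$, the beta-min threshold for the oracle rate is $\sqrt{q/T}$, up to logarithmic factors in both the threshold and the rate.

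**Keywords:** synthetic control method, variable selection, minimax lower bound, beta-min condition.

**JEL Codes:** C13, C21, C23

## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) predicts the untreated outcome of one unit by a convex combination of donors. When the pre-treatment period is short, other series can help to determine the weights. Botosaru and Ferman (2019) examine the role of covariates, Vives-i-Bastida (2022) selects predictors by penalization, and Sun et al. (2023) pool several outcomes.

Park and Yoon (2026) give each time-varying covariate its own weight vector $w^*+\delta^k$, where $w^*$ is the weight vector of the outcome. They select the covariates with $\delta^k=0$ by group square-root LASSO and then run SCM on those. Under irrepresentable and beta-min conditions they state selection consistency and an oracle property. They leave open the case of more covariates than periods.

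Their definition of validity is a linear restriction, so valid covariates form a linear space. Log output and log population may both be invalid although their difference, log output per head, is valid. Selection from a list presumes that the valid space is spanned by recorded variables. Can the oracle property be kept without this presumption? If not, how much can the covariates still contribute?

We answer with matching upper and lower bounds in a Gaussian version of their model. Theorem 1 treats an arbitrary invertible recoding. It shows that the gain from covariates deteriorates as soon as $s$ grows, and stops improving once $q$ reaches the order of $T$. Theorem 2 treats orthogonal recodings. It implies that, for $q\ge T^{1+\epsilon}$, SCM with all covariates or with none is already rate optimal. Theorem 3 shows that the orthogonal lower bound survives a strong beta-min condition, and determines up to logarithms how strong the condition must be to remove it.

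The closest sharp result for a known list is that of Kotekal and Gao (2024). They estimate a common mean from $q$ Gaussian observations, of which $s$ are shifted. The oracle rate persists up to $s\asymp\sqrt q$, and for $\sqrt q<s\le q/4$ the risk is the noise variance times $s^2/\{q^2\log(es^2/q)\}$. Tian et al. (2026) study contaminated tasks, and Chakraborty and Maity (2026) study sources of unknown quality. In all three papers, each observation, task or source is recorded separately. Without that structure, we find that the contamination term is larger by a factor of $q$, up to logarithms, when $q\le T$. We know of no earlier minimax rate for this problem.

Several of our tools come from elsewhere. Moment matching and polynomial approximation are due to Lepski et al. (1999) and Cai and Low (2011). Likelihood ratios of spiked models are analyzed by Onatski et al. (2013) and Perry et al. (2018). Cycle estimators of spectral moments appear in Kong and Valiant (2017). Related spectral problems are studied by Chételat and Wells (2014) for noise variances, and by Fanizza et al. (2026) and Bakshi et al. (2026) for quantum states.

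Section 2 gives the model and the results, Section 3 gives an example, and Section 4 concludes. The proofs are in the Appendix.

## 2 Models

### 2.1 The settings

Unit 1 is treated and units $2,\dots,J$ are donors, with $J\ge3$. There are $T\ge2$ pre-treatment periods and $q\ge1$ covariates. Let $\mathcal W$ be the simplex of donor weights. The outcome and $q$ latent series satisfy

$$Y_{1t}=\sum_{j=2}^Jw_j^*Y_{jt}+\sigma\varepsilon_t^0,\qquad \xi^k_{1t}=\sum_{j=2}^J(w^*_j+\delta^k_j)\,\xi^k_{jt}+\sigma\varepsilon^k_t. \tag{1}$$

Here $w^*$ and every $w^*+\delta^k$ belong to $\mathcal W$. All donor variables and all errors are independent $N(0,1)$. At most $s$ of the vectors $\delta^k$ are nonzero, where $0\le s\le q$.

The analyst observes the outcomes and the recorded covariates

$$X_{jt}=A\,(\xi^1_{jt},\dots,\xi^q_{jt})^\top,\qquad j=1,\dots,J,\quad t=1,\dots,T, \tag{2}$$

where $A$ is an unknown invertible $q\times q$ matrix. The case $A=I$ is the weight model of Park and Yoon, with an independent Gaussian design and errors independent across equations. For general $A$, the combination $v^\top X_{jt}$ is valid exactly when $(A^\top v)_k=0$ for every invalid $k$. The valid combinations therefore form a space of dimension at least $q-s$.

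Define

$$R_{\rm inv}(q,T,s)=\inf_{\widehat w}\ \sup\ \mathbb E\|\widehat w-w^*\|^2,$$

with the supremum over all parameters just described. Let $R_{\rm orth}(q,T,s)$ be the same quantity with $A$ restricted to be orthogonal.

This loss has a direct interpretation. If the untreated outcome follows (1) in a new independent period, the estimated treatment effect has mean squared error $\sigma^2+\mathbb E\|\widehat w-w^*\|^2$.

There are two benchmarks. The outcome alone gives risk of order $1/T$. For $s\le q/2$, an oracle who knows $A$ and the valid set attains $1/(qT)$.

Throughout, $J$ and $\sigma>0$ are fixed. The constants $c,C$, and those implicit in $\asymp$, depend only on $J$ and $\sigma$. Estimators may use $s$, $J$ and $\sigma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.2 Arbitrary recoding

**Theorem 1 (Minimax rate).** *For all $q,T,s$,*

$$R_{\rm inv}(q,T,s)\asymp\frac1T\min\left\{1,\ \frac{(s+2)^2}{(q\wedge T)\log^2(s+2)}\right\}.$$

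See the proof in Appendices A and B.

The estimator that attains this rate has two stages. The first discards $2s$ linear combinations of the covariates, which removes large violations of validity. The second uses a Chebyshev polynomial to correct for the small violations that remain. This correction produces the factor $\log^2(s+2)$.

**Remark 1.** With $s=0$, every recorded covariate is valid, and only their covariance $AA^\top$ is unknown. The risk is then of order $1/\{T(q\wedge T)\}$. So the oracle rate does not extend to $q\gg T$ uniformly over this covariance. The examples behind this limit are nearly collinear. The next result excludes collinearity altogether. ◊

### 2.3 Orthogonal recoding

When $A$ is orthogonal, the recorded donor series are independent and standardized. Put

$$\ell=1+\frac{\log(1+s)}{\log(2+q/T)}.$$

**Theorem 2 (Minimax rate for uncorrelated covariates).** *For all $q,T,s$,*

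$$R_{\rm orth}(q,T,s)\asymp\min\left\{\frac1T,\ \frac1{qT}+\frac{s^2}{q\,(q\vee T)\,\ell^2}\right\}.$$

See the proof in Appendices A and B. For $q\le T$ the two theorems give the same order.

**Corollary 1 (More covariates than periods).** *Let $A$ be orthogonal and $q\ge T^{1+\epsilon}$ for a fixed $\epsilon>0$. Up to a constant depending also on $\epsilon$, the minimax risk is attained by simplex-constrained least squares. One uses the outcome and all covariates if $s\le q/\sqrt T$, and the outcome alone otherwise.*

See the proof in Appendix D.

**Remark 2.** Call an estimator *rotation invariant* if it is unchanged when all $X_{jt}$ are multiplied by the same orthogonal matrix. Examples are SCM with equal covariate weights and SCM on leading principal components of the covariates. Such an estimator has the same risk at every orthogonal $A$. The lower bound of Theorem 2 therefore applies to it even when $A=I$. ◊

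### 2.4 The beta-min condition

Let $R_{\rm orth}(q,T,s;\beta)$ be the minimax risk over orthogonal $A$ when, in addition, every nonzero $\delta^k$ satisfies $\|\delta^k\|\ge\beta$.

**Theorem 3 (Beta-min threshold).** *There are constants $c,C$ such that the following hold.*

1. *If $\beta\le c\min\{1,\sqrt{q/T}\}/\log(s+2)$, then $R_{\rm orth}(q,T,s;\beta)\asymp R_{\rm orth}(q,T,s)$.*
2. *If $s\le q/2$ and $\beta\ge C\sqrt{q/T}\,\log(s+2)$, then*

$$R_{\rm orth}(q,T,s;\beta)\le\frac{C}{qT}\left(1+\frac sq\log^2(s+2)\right).$$

See the proof in Appendices A and C. Part 2 gives exactly the oracle order when $s\log^2(s+2)=O(q)$.

## 3 An example

Let $q=T\to\infty$, $s=\lceil\sqrt q\log q\rceil$ and $\beta=c/\log q$, with $c$ small. The fraction of invalid series tends to zero. Each of them departs from $w^*$ by far more than the standard error $T^{-1/2}$.

Suppose first that $A=I$. The averages $T^{-1}\sum_tX^k_{1t}X^k_{jt}$ and $T^{-1}\sum_tY_{1t}Y_{jt}$ have means $w_j^*+\delta_j^k$ and $w_j^*$. By Bernstein's inequality and a union bound, all of them lie within $C\sqrt{\log q/T}$ of their means with probability tending to one. Thresholding their differences recovers the valid set, and the refitted SCM has squared error $O_p(T^{-2})$. This is the oracle behavior that Park and Yoon describe.

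Now rotate the same series by an unknown orthogonal matrix. The valid space has the same dimension, the violations have the same sizes, and the donors have the same distribution. Yet by Theorems 2 and 3, every estimator has worst-case risk at least $c/T$. No method improves on the order obtained by discarding every covariate.

## 4 Conclusion

In the model studied here, most of the benefit of covariate selection comes from knowing the coordinates in which invalidity is sparse. We have found the exact order of the risk without that knowledge. For orthogonal recodings we have also located, up to logarithms, the separation that restores the oracle rate.

Some limitations remain. The number of donors is fixed, and the upper bounds use independent Gaussian data and a known bound $s$. We use the regression formulation (1), not an errors-in-variables factor model. The two thresholds in Theorem 3 differ by a factor of order $\log^2(s+2)$ when $q\le T$.

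# Appendix

Projection onto $\mathcal W$ cannot increase the loss. We may thus assume in lower bounds that estimators take values in $\mathcal W$, and estimate one coordinate at a time in upper bounds.

## A Proof of the lower bounds

### A.1 Hiding one invalid direction

**Lemma 1.** *For every odd $K$ there is a random variable $\theta$ with $1/K\le|\theta|\le1$, $\mathbb E\theta=1/K$, and $\mathbb E\theta^p=0$ for odd $p$ with $3\le p\le K$.*

*Proof.* Let $\phi_i=(2i-1)\pi/(2K)$. The formula of Riesz (1914) states that every trigonometric polynomial $f$ of degree at most $K$ satisfies

$$f'(0)=\sum_{i=1}^{2K}\frac{(-1)^{i+1}f(\phi_i)}{4K\sin^2(\phi_i/2)}.$$

Taking $f(\phi)=\sin K\phi$ shows that the numbers $\{4K^2\sin^2(\phi_i/2)\}^{-1}$ sum to one. Let $\theta=(-1)^{i+1}\sin\phi_i$ with these probabilities. Taking $f=\sin^p$ gives the moments. Finally, $|\theta|\ge\sin(\pi/(2K))\ge1/K$. □

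Let $u$ be uniform on $\{\pm q^{-1/2}\}^q$ and put $M_u=I/q-uu^\top$, so that $\mathbb EM_u=0$. Let $\varphi=\min\{1,(T/q)^{1/4}\}$.

**Lemma 2.** *Let $Z$ be a fixed nonzero $q\times T$ matrix and suppose $\eta^2\|Z\|^2\le q/48$. Let $\theta$, $u$ and a standard Gaussian $q\times T$ matrix $\mathcal E$ be independent. The total variation distance between the two laws of $\pm\eta\theta M_uZ+\mathcal E$ satisfies*

$${\rm TV}^2\le(\varphi/4)^K+3e^{-\sqrt q/2}.$$

*Proof.* Let $f_\pm$ be the densities relative to the law of $\mathcal E$. Let $(\theta',u')$ be an independent copy of $(\theta,u)$, and put $Q=\eta^2\operatorname{tr}(M_uM_{u'}ZZ^\top)$. Gaussian integration gives

$$4\,{\rm TV}^2\le\mathbb E\{f_+(\mathcal E)-f_-(\mathcal E)\}^2=4\sum_{p\ \rm odd}(\mathbb E\theta^p)^2\,\frac{\mathbb EQ^p}{p!}.$$

The term $p=1$ vanishes because $\mathbb EQ=0$. The terms $3\le p\le K$ vanish by Lemma 1. Hence

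$${\rm TV}^2\le\sum_{p>K}\mathbb E|Q|^p/p!. \tag{3}$$

Put $W=ZZ^\top/\|Z\|^2$, which has norm one and rank at most $T$. Then

$$48|Q|\le q\,|u^\top u'|\,|u^\top Wu'|+u^\top Wu+u'^\top Wu'+\operatorname{tr}W/q. \tag{4}$$

For a fixed matrix $\Pi$ with $\|\Pi\|\le1$,

$$\mathbb E\exp(q\|\Pi u\|^2/4)\le2^{\operatorname{rank}(\Pi)/2}. \tag{5}$$

To see this, write $e^{\|z\|^2/4}=\mathbb Ee^{g^\top z/\sqrt2}$ with $g$ standard normal, and use $\cosh x\le e^{x^2/2}$.

Let $\mathcal A=\{\|Wu\|\vee\|Wu'\|\le3\varphi\}$. This event is certain if $q\le T$. Otherwise (5) gives $\mathbb P(\mathcal A^c)\le2\cdot2^{T/2}e^{-9\sqrt{qT}/4}\le2e^{-\sqrt q}$.

Define $g_1=\sqrt q\,u^\top u'$ and $g_2=\sqrt q\,u^\top Wu'/(3\varphi\vee\|Wu'\|)$. Conditioning on $u'$, (5) gives $\mathbb Ee^{g_i^2/4}\le\sqrt2$. On $\mathcal A$, (4) and $\operatorname{tr}W/q\le\varphi$ give

$$4|Q|/\varphi\le(g_1^2+g_2^2)/8+3/4.$$

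By Cauchy–Schwarz, $\mathbb E[1_{\mathcal A}e^{4|Q|/\varphi}]\le\sqrt2e^{3/4}<3$. The same argument with $1$ in place of $3\varphi$ gives $\mathbb Ee^{12|Q|}<3$ without any restriction. So the sum in (3) is at most $3(\varphi/4)^{K+1}+\sqrt{3\mathbb P(\mathcal A^c)}$, which proves the claim. □

### A.2 Lower bounds in Theorem 2 and Theorem 3, part 1

*A submodel.* Let $B=A\operatorname{diag}(b_1,\dots,b_q)A^\top$ with $A$ orthogonal and $\|B\|\le1/2$. Suppose all but at most $s$ eigenvalues equal $b$, where $|b|\le1/2$. Take

$$w^*=(\tfrac12+b,\tfrac12-b,0,\dots,0),\qquad \delta^k=(b_k-b)(1,-1,0,\dots,0).$$

The recorded donors are independent standard normal vectors. Let $Z$ have columns $(X_{2t}-X_{3t})/\sqrt2$. Given the donors, the treated covariates are equivalent to the matrix with columns $\sigma^{-1}\{X_{1t}-(X_{2t}+X_{3t})/2\}$, which equals

$$(\sqrt2/\sigma)BZ+\mathcal E. \tag{6}$$

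The outcome data are independent of the covariates. Their Kullback–Leibler divergence between the values $b$ and $b'$ is $T(b-b')^2/\sigma^2$.

*No invalid series.* Compare $B=bI$ with $b=\pm c/\sqrt{qT}$. The divergence of the full data is $4c^2(q+1)/(q\sigma^2)$. Le Cam's two-point argument gives the lower bound $c'/(qT)$. This suffices when $s$ is below any fixed constant $s_0$. From now on let $s\ge s_0$, with $s_0$ large.

*The prior.* Let $K$ be the smallest odd integer with $(\varphi/4)^K\le(40s)^{-2}$. Then $K\le C\ell\le C'\log(s+2)$. Since $q\ge s\ge s_0$, the distance in Lemma 2 is at most $1/(20s)$. For small constants $c_1,c_2$, set

$$\lambda=c_2\sqrt{\frac q{q\vee T}},\qquad r=\left\lfloor\min\left\{c_1s,\ K\sqrt{\frac{q(q\vee T)}T}\right\}\right\rfloor,\qquad h=\frac{\lambda r}{qK}.$$

For large $s_0$ we have $r\ge400K^2$, and

$$c\min\left\{\frac s{\ell\sqrt{q(q\vee T)}},\frac1{\sqrt T}\right\}\le h\le\frac{c_2}{\sqrt T}. \tag{7}$$

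Draw $r$ independent copies $(\theta_i,u_i)$, put $U=(u_1,\dots,u_r)$, and define

$$B=\lambda\sum_{i=1}^r\theta_iM_{u_i}=bI-\lambda U\operatorname{diag}(\theta_i)U^\top,\qquad b=\frac\lambda q\sum_{i=1}^r\theta_i.$$

Let $\mathcal B$ be the event that $|b-h|\le h/2$ and that all singular values of $U$ lie in $[1/2,2]$. The first condition fails with probability at most $4K^2/r\le0.01$, by Chebyshev's inequality. The second fails with probability at most $0.01$, because $r\le c_1q$ and $q\ge s_0$ (Vershynin, 2018, Theorem 4.6.1).

On $\mathcal B$ we have $\|B\|\le5\lambda\le1/2$. Moreover, $B-bI$ has exactly $r$ nonzero eigenvalues, each of modulus at least $\lambda/(4K)$. Thus $(B,b)$ and $(-B,-b)$ both belong to the submodel. Both also satisfy the beta-min condition in part 1 of Theorem 3.

*The two signs are hard to distinguish.* With probability at least $0.95$, $\|Z\|\le C\sqrt{q\vee T}$. Lemma 2 then applies with $\eta=\sqrt2\lambda/\sigma$, provided $c_2$ is small.

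Pass from $B$ to $-B$ in (6) by reversing the sign of one summand at a time. At each step the other summands are independent of the reversed one and of $\mathcal E$. Adding them cannot increase total variation. Each step therefore costs at most $1/(20s)$. After averaging over donors, the two mixture laws of the covariate data are within $0.1$ in total variation.

Temporarily generate the outcome with $b=0$ under both signs. The test that chooses the positive sign when $\widehat w_2>1/2$ errs with probability at least $0.45$ under one of the signs. Intersecting with $\mathcal B$ leaves at least $0.43$. On $\mathcal B$, restoring the true outcome law costs at most $0.05$, by Pinsker's inequality and (7), for small $c_2$.

On $\mathcal B$, an error implies $|\widehat w_2-w_2^*|\ge h/2$. Some admissible parameter therefore has risk at least $0.38\,h^2/4$. Together with (7) and the bound $c'/(qT)$, this proves the lower bound of Theorem 2, also under the stated beta-min condition. □

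### A.3 Lower bound in Theorem 1

For $q\le JT$, use $R_{\rm inv}\ge R_{\rm orth}$. In this range $q\vee T\asymp T$ and $\ell\asymp\log(s+2)$, which gives the claim. For $q>JT$ it suffices to prove

$$R_{\rm inv}(q,T,s)\ge R_{\rm inv}(JT,T,s\wedge JT). \tag{8}$$

Indeed, if $s>JT$, the right side is already of order $1/T$.

Fix a parameter with $JT$ covariates and recoding $A_0$. Append $q-JT$ valid latent series and use

$$A=\begin{pmatrix}A_0&0\\GA_0&\epsilon I\end{pmatrix},$$

where $G$ is an independent standard Gaussian matrix and $\epsilon>0$.

Arrange the data with one column for each unit and period. The first $JT$ rows form a square matrix $\mathbf X$, which has a density and is almost surely invertible. The other rows equal $(G+\epsilon\,\Xi\mathbf X^{-1})\mathbf X$, where $\Xi$ holds the appended series.

Given $\mathbf X$ and $\Xi$, the law of $G+\epsilon\,\Xi\mathbf X^{-1}$ tends in total variation to that of $G$ as $\epsilon\to0$. The loss is bounded. So the risk of any estimator $\widehat w$, averaged over $G$, converges to the risk of the randomized estimator $\widehat w(Y,\mathbf X,G\mathbf X)$ in the smaller model. The latter risk is thus at most the maximal risk of $\widehat w$ in the larger model. Averaging the randomized estimator over $G$ does not increase its risk, and (8) follows. □

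## B Proof of the upper bounds in Theorems 1 and 2

We use two standard facts.

First, the Gaussian Poincaré inequality states that $\operatorname{Var}f\le\|\Omega\|\,\mathbb E\|\nabla f\|^2$ for a Gaussian vector with covariance $\Omega$.

Second, let $(z_t,x_t)$, $t\le n$, be i.i.d. centered Gaussian pairs of $d$-vectors whose joint covariance has bounded norm. Fix complex numbers with $|\zeta_t|\le2$. With probability at least $1-4e^{-v}$,

$$\Big\|\frac1n\sum_t\zeta_t(z_tx_t^\top-\mathbb Ez_tx_t^\top)\Big\|\le C\left(\sqrt{\frac{d+v}n}+\frac{d+v}n\right). \tag{9}$$

This follows from Bernstein's inequality and a net (Vershynin, 2018, Sections 2.8 and 4.4). Consequently the left side has $L^p$ norm at most $C(\sqrt{d/n}+d/n)$ for $p\le4d$.

Let the pilot estimate $\widetilde w_j$ be $T^{-1}\sum_tY_{1t}Y_{jt}$ clipped to $[0,1]$. It is independent of the covariates, and $\mathbb E(\widetilde w_j-w_j^*)^4\le C/T^2$. In particular, it has risk $O(1/T)$.

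### B.1 Second stage: polynomial correction

Fix a donor $j$ and write $w=w_j^*$, $\widetilde w=\widetilde w_j$ and $\Delta=w-\widetilde w$. For any fixed matrix $M$ of full row rank, the pair $(y_t,x_t)=(MX_{1t},MX_{jt})$ satisfies

$$\mathbb Ex_tx_t^\top=\Sigma,\qquad \mathbb Ey_ty_t^\top\preceq(1+\sigma^2)\Sigma,\qquad \mathbb Ey_tx_t^\top=w\Sigma+L. \tag{10}$$

Here $\Sigma=MAA^\top M^\top$, and $L=MA\operatorname{diag}_k(\delta_j^k)A^\top M^\top$ is symmetric of rank at most $s$.

**Lemma 3.** *Suppose $n\le T$ such pairs of dimension $d\ge s$ are observed, with $I/2\preceq\Sigma\preceq2I$. Suppose $\|L\|\le a/4$ for a known $a\ge\min\{8,\sqrt{d/n}\}$. There is an estimator that always satisfies $|\widehat w-\widetilde w|\le a/8$ and has*

$$\mathbb E(\widehat w-w)^2\le C\left(\frac1{dn}+\frac{a^2(1+s)^2}{d^2K^2}\right),\qquad K\asymp1+\frac{\log(1+s)}{\log(2+d/n)}.$$

*Proof. The estimator.* Let $\Lambda=C_1(1+d/n)$, with $C_1\ge2$ chosen below. Let $K$ be the largest odd integer with $\Lambda^{2(K-1)}\le1+s$. It has the stated order. Also $K\le d\wedge n$, since $\Lambda^{2d}>1+d$ and $\Lambda^{2n}>1+d$.

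Let $P(x)=\sin(K\arcsin x)=\sum_{p=1}^K\gamma_px^p$, which is a Chebyshev polynomial up to sign. It satisfies $P(0)=0$, $P'(0)=K$ and $\sum_p|\gamma_p|\le3^K$. On $[-1/2,1/2]$ we have $|P|\le1$, $|P'|\le2K$ and $|P''|\le CK^2$.

Put $z_t=y_t-\widetilde wx_t$, and let $(n)_p=n(n-1)\cdots(n-p+1)$. Define

$$U_p=\frac1{(n)_p}\sum_{t_1,\dots,t_p\text{ distinct}}\operatorname{tr}\big(z_{t_1}x_{t_1}^\top\cdots z_{t_p}x_{t_p}^\top\big),\qquad S=\frac1K\sum_{p=1}^K\gamma_pa^{1-p}U_p.$$

Let $\widehat\tau=\max\{d/2,\ n^{-1}\sum_t\|x_t\|^2\}$. The estimator $\widehat w$ is $\widetilde w$ plus $S/\widehat\tau$ clipped to $[-a/8,a/8]$.

The event $|\Delta|>a/8$ is impossible if $a\ge8$. Otherwise the error on it is at most $2|\Delta|$, so it contributes at most $C\mathbb E\Delta^4/a^2\le C/(dn)$.

Now condition on a pilot with $|\Delta|\le a/8$. Clipping can then only help. The matrix $N=\mathbb Ez_tx_t^\top=\Delta\Sigma+L$ has norm at most $a/2$, and $\mathbb EU_p=\operatorname{tr}N^p$.

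*Variance.* Let $\zeta_t=2e^{i\phi_t}$, where the $\phi_t$ are independent with density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\zeta_t=1$ and $\mathbb E\zeta_t^p=0$ for $p\ge2$. With $H=n^{-1}\sum_t\zeta_tz_tx_t^\top$, it follows that

$$U_p=\frac{n^p}{(n)_p}\,\mathbb E_\zeta\operatorname{tr}H^p,\qquad \frac{n^p}{(n)_p}\le e^p.$$

Fix $\zeta$. By (9) and the assumption on $a$, the $L^{4d}$ norm of $\|H\|$ is at most $Ca(1+d/n)$. The squared gradient of $\operatorname{tr}H^p$ with respect to the data is at most

$$\frac{4p^2}{n^2}\|H\|^{2p-2}\sum_t(\|z_t\|^2+\|x_t\|^2).$$

Apply the Poincaré and Cauchy–Schwarz inequalities, and then Minkowski's inequality over $\zeta$. For $p\le d\wedge n$ this gives

$$\operatorname{sd}(U_p)\le C\sqrt{d/n}\,\{C_2a(1+d/n)\}^{p-1},$$

with $C_2\ge1$. Choosing $C_1=3C_2$ yields $\operatorname{sd}(S)\le C\sqrt{d/n}\,\Lambda^{K-1}/K$.

If $K=1$, this bound is $C\sqrt{d/n}$. If $K\ge3$, then $\sqrt{d/n}\le a\Lambda$ and $\Lambda^K\le1+s$, so it is at most $Ca(1+s)/K$.

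*Bias.* We have $\mathbb ES=(a/K)\operatorname{tr}P((L+\Delta\Sigma)/a)$. If $K=1$, this differs from $\Delta\operatorname{tr}\Sigma$ by $|\operatorname{tr}L|\le as$.

For $K\ge3$, expand in $\Delta$. The constant term is at most $as/K$ in modulus. The matrix $P'(L/a)-KI$ has rank at most $s$ and norm at most $3K$. So the linear term is within $6s|\Delta|$ of $\Delta\operatorname{tr}\Sigma$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to $P'$ bounds the remainder by $CKd\Delta^2/a$.

Over the pilot, these last two errors have $L^2$ norm at most

$$C\left(\frac s{\sqrt n}+\frac{Kd}{na}\right)\le Ca\left\{(1+s)^{3/4}+K(1+s)^{1/2}\right\}\le\frac{C'a(1+s)}K.$$

Here we used $s\le d$, $\sqrt{d/n}\le a\Lambda$, $\Lambda^4\le1+s$ and $K\le C\log(2+s)$.

Finally, $\mathbb E(\widehat\tau-\operatorname{tr}\Sigma)^2\le8d/n$, $|\Delta|\le1$, and

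$$|S/\widehat\tau-\Delta|\le\frac2d\left(|S-\Delta\operatorname{tr}\Sigma|+|\widehat\tau-\operatorname{tr}\Sigma|\right).$$

Combining the bounds proves the lemma. □

### B.2 First stage and proof of Theorem 1

Let $n=\lfloor T/2\rfloor$ and $m=\min\{q,\lfloor c_0n\rfloor\}$, with $c_0$ small. If $4s\ge m$, the claimed rate is of order $1/T$ and the pilot suffices. Otherwise $m\asymp q\wedge T$.

Keep the first $m$ recorded covariates, and let $\Sigma$ and $L$ be as in (10). From the first $n$ periods compute $\widehat\Sigma=n^{-1}\sum_tx_tx_t^\top$ and the symmetric part $\widehat\Gamma$ of $n^{-1}\sum_ty_tx_t^\top$. By (9), with probability at least $1-8e^{-m}$, both

$$\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\quad\text{and}\quad\Sigma^{-1/2}(\widehat\Gamma-w\Sigma-L)\Sigma^{-1/2}$$

have norm at most $\epsilon:=C\sqrt{m/n}\le1/2$, where $C\ge1$.

Put $F=\widehat\Sigma^{-1/2}$. On this event,

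$$\tfrac23I\preceq F\Sigma F\preceq2I,\qquad F\widehat\Gamma F=wI+FLF+D,\qquad\|D\|\le4\epsilon.$$

Delete the $s$ largest and the $s$ smallest eigenvalues of $F\widehat\Gamma F$. Let the columns of $V$ be orthonormal eigenvectors for the other $d=m-2s$. Since $FLF$ has rank at most $s$, Weyl's inequality puts these eigenvalues within $4\epsilon$ of $w$. Hence $\|V^\top FLFV\|\le8\epsilon$.

Apply Lemma 3 to the pairs $(V^\top Fy_t,V^\top Fx_t)$ from the next $n$ periods, with $a=32\epsilon$. Its conditions hold on the event above. Since $m/2\le d\le n$, the risk on that event is at most

$$\frac{C(s+2)^2}{mn\log^2(s+2)}.$$

Off the event, the error is at most $|\Delta|+a/8$. This contributes at most $Ce^{-m}m/n\le C/(mn)$. Using this estimator or the pilot, whichever has the smaller bound, proves Theorem 1. □

### B.3 Proof of Theorem 2

For $q\le T$, use $R_{\rm orth}\le R_{\rm inv}$. For $q>T$, take $M=I$ in (10), so that $\Sigma=I$ and $\|L\|\le1$. Lemma 3 with $d=q$, $n=T$ and $a=8$ gives risk at most $C\{1/(qT)+s^2/(q^2\ell^2)\}$. The pilot gives $C/T$. □

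## C Proof of Theorem 3, part 2

If $\beta>\sqrt2$, all series are valid and the case $s=0$ of Theorem 2 applies. Otherwise $T\ge C'q\log^2(s+2)$, where $C'$ is as large as we wish.

*The estimator.* Put $\nu=\lceil2\log_2(s+2)\rceil\ge2$ and $\rho=\sqrt{q/T}$. Form $\nu$ disjoint folds of $n_1=\lfloor T/(2\nu)\rfloor\ge q$ periods each. The remaining periods, at least $T/2$ of them, form fold 0.

Let $\widehat N_{ij}$ be the average of $(X_{1t}-\widetilde w_jX_{jt})X_{jt}^\top$ over fold $i$. For a large constant $C_3$, define

$$\alpha=C_3\sqrt{\nu q/n_1},\qquad G_i=\Big(I+\alpha^{-2}\sum_{j=2}^J\widehat N_{ij}\widehat N_{ij}^\top\Big)^{-1},\qquad V=G_1\cdots G_\nu.$$

Then $\alpha\le2C_3\nu\rho$, and the hypothesis allows us to assume $\beta\ge3\alpha$. Let $\widehat w_j$ be $\widetilde w_j$ plus

$$\frac{\operatorname{tr}(V\widehat N_{0j})}{\max\{\operatorname{tr}V,\ q/8\}}$$

clipped to $[-\rho,\rho]$.

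This estimator is rotation invariant, so we may take $A=I$. Write $L_j=\operatorname{diag}_k(\delta^k_j)$ and $\Delta=w^*-\widetilde w$. As in Lemma 3, the event $\|\Delta\|>\rho$ contributes at most $C/(qT)$. Condition on a pilot with $\|\Delta\|\le\rho$. The folds are then independent, and (9) gives, for $i\ge1$ and large $C_3$,

$$\sum_j\mathbb E\|\widehat N_{ij}-L_j\|^2\le Cq/n_1\le\alpha^2/(16\nu). \tag{11}$$

Since $\|G_i\widehat N_{ij}\|\le\alpha/2$, we also have

$$\mathbb E\|G_iL_j\|^2\le\alpha^2. \tag{12}$$

*Means.* Reversing the sign of one latent series, in all units and periods, preserves the law of the data. So $\mathbb EG_i$ is diagonal, say $\operatorname{diag}(g_k)$ with $0\le g_k\le1$. By independence, $\mathbb EV=\operatorname{diag}(g_k^\nu)$.

For valid $k$, the inequality $(I+H)^{-1}\succeq I-H$ for $H\succeq0$, together with (11), gives $g_k\ge1-1/(16\nu)$. At least half of the series are valid, so $\mathbb E\operatorname{tr}V\ge q/4$.

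By (11), with probability at least $7/8$ we have $\sum_j\|\widehat N_{ij}-L_j\|^2\le\alpha^2/2$. On this event,

$$G_i^{-1}\succeq\tfrac12\Big(I+\alpha^{-2}\sum_jL_j^2\Big).$$

For invalid $k$ it follows that $g_k\le2/(1+9)+1/8<1/2$. By (12), $|g_k\delta_j^k|\le\alpha$. Therefore

$$|\mathbb E\operatorname{tr}(VL_j)|\le s\alpha2^{1-\nu}\le C\rho.$$

*Variances.* Put $\mathcal N=\alpha^{-1}(\widehat N_{i2},\dots,\widehat N_{iJ})$. Differentiating $G_i=(I+\mathcal N\mathcal N^\top)^{-1}$ and using $\|G_i\mathcal N\|\le1/2$ gives $\|dG_i\|_F\le\|d\mathcal N\|_F$.

Let $\mathbf X_i$ be the $Jq\times n_1$ data matrix of fold $i$. Then $\|d\mathcal N\|_F\le C\|\mathbf X_i\|\,\|d\mathbf X_i\|_F/(\alpha n_1)$, and $\mathbb E\|\mathbf X_i\|^2\le Cn_1$. For a fixed matrix $M$, the Poincaré inequality and independence of the folds give

$$\operatorname{Var}\operatorname{tr}(VM)\le\frac C{\alpha^2n_1}\sum_{i=1}^\nu\mathbb E\|G_{i+1}\cdots G_\nu\,M\,G_1\cdots G_{i-1}\|_F^2.$$

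Each $G_i$ is a symmetric contraction. With $M=I$, we obtain $\operatorname{Var}\operatorname{tr}V\le C$. With $M=L_j$, each product has rank at most $s$ and has a factor $G_1$ or $G_\nu$ adjacent to $L_j$. So (12) gives $\operatorname{Var}\operatorname{tr}(VL_j)\le C\nu s/n_1\le C'\nu^2s/T$.

*Conclusion.* Given $V$, the numerator $\operatorname{tr}(V\widehat N_{0j})$ has mean $\Delta_j\operatorname{tr}V+\operatorname{tr}(VL_j)$. Its variance is at most $C\|V\|_F^2/T\le Cq/T$. The denominator is at least $q/8$ and differs from $\operatorname{tr}V$ by at most $|\operatorname{tr}V-\mathbb E\operatorname{tr}V|$. Hence

$$\mathbb E(\widehat w_j-w_j^*)^2\le\frac C{q^2}\left(\frac qT+\frac{\nu^2s}T\right).$$

Summing over donors completes the proof. □

## D Proof of Corollary 1

If $q\ge T^{1+\epsilon}$, then $\ell$ is bounded in terms of $\epsilon$. Theorem 2 gives the order $\min\{1/T,\ 1/(qT)+s^2/q^2\}$.

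Least squares on the outcome and all covariates is rotation invariant, so take $A=I$. Stack the $n=(q+1)T$ equations. Let $\widehat\Gamma$ be the Gram matrix divided by $n$, and let $g$ be the average of regressor times residual at $w^*$. Then

$$\|\mathbb Eg\|\le\frac{\sqrt2\,s}{q+1},\qquad\mathbb E\|g-\mathbb Eg\|^2\le\frac Cn.$$

Comparing the criterion at $\widehat w$ and at $w^*$ gives $\|\widehat w-w^*\|\le4\|g\|$ whenever $\widehat\Gamma\succeq I/2$. By Chebyshev's inequality, this condition fails with probability at most $C/n$. Since $\mathcal W$ is bounded, the risk is at most $C\{1/(qT)+s^2/q^2\}$. The same argument without covariates gives $C/T$. □
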